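# Competition Turns Error Inequality into Price Inequality in Data-Driven Risk Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Market forces can leave small groups with less accurate models even when firms and users both gain from accuracy. We study loans and insurance, where firms use their models to set prices. Risk-neutral firms privately buy training data and compete for applicants who go to the lowest quote. Suppose that groups are served separately, and that the optimal error with $M$ samples is of order $M^{-1/q}$, with exponential tails. We prove that with any number $n>1+1/q$ of firms, in every Nash or correlated equilibrium, a sufficiently large group of size $\mu$ pays an average markup of order exactly $\mu^{-1/(q+1)}$. The constants do not depend on $n$. Thus, if two statistically identical groups differ enough in size, the smaller one pays more, although a monopolist facing linear demand would charge them the same average price. In Gaussian linear regression with comparable data sets and a diffuse prior, each applicant's markup is of the order of the standard error of her prediction, within a factor $(\log n)^{3/2}$, even if data is free. Finally, for linear demand, $q>1$ and fixed $n$, self-financed accuracy mandates cannot reduce the order of a group's loss, while a margin-sharing rule reduces it to the optimal order $\mu^{-2/(q+2)}$. That rule makes prices less accurate.

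## KEYWORDS

algorithmic fairness, learning theory, statistical discrimination, common-value auctions, data markets, regulation

## 1 INTRODUCTION

Learned models now set the price of credit and insurance, and they are often less accurate for minorities [6]. Elzayn and Fish [10] gave an economic reason for such gaps. Data is costly, a small group repays less of that cost, and so firms buy less data about it. Their analysis covers markets in which the firm and the user both want an accurate model. They name loans and insurance among the urgent cases that it leaves out.

In those cases the standard theory is reassuring. Risk-neutral competitors who see the same signal charge each applicant her conditional expected cost. A noisier signal then moves money around within a group without changing the group's average price [1]. Competition is also the classical remedy for any discrimination that remains [4]. This paper shows that the picture changes once each firm owns its data: competition itself makes the small group pay more.

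Consider two communities with the same distribution of risks. A lender that prices either one coarsely invites a rival to buy data and take away its overcharged customers. Any pricing error worth finding will be found, and the cost of looking ends up in prices. The smaller community has fewer members to carry that cost.

We make this precise in Section 3, for any learning problem whose optimal error with $M$ samples is of order $M^{-1/q}$ with exponential tails. Firms choose their data and their pricing rules freely. Section 4 shows that a monopolist learns less about a small group, but under linear demand charges it exactly the same average price.

Section 5 contains the main result. Suppose that $n>1+1/q$ firms compete for a separately served group of sufficiently large size $\mu$. Then in *every* equilibrium the average markup, the error in the market price, and the data spending per person all have order $\mu^{-1/(q+1)}$. The constants are independent of $n$. We assume nothing about the equilibrium, which may be mixed, asymmetric, correlated or non-monotone. Without the tail assumption, the lower bound on the markup still holds up to a logarithmic factor. We also treat one shared Gaussian linear model, with comparable free data sets and a diffuse prior. There, error becomes markup applicant by applicant, and adding firms can reduce the markup by at most a polylogarithmic factor.

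Section 6 turns to regulation under linear demand. The error guarantees studied in [10] cannot lower the order of the loss of a group that pays for its own data, because the market already buys too much. For $q>1$ and a fixed number of firms, requiring firms to share their margins with the group attains the best order available to any self-financing pricing scheme. For $q=2$, the loss falls from $\mu^{-1/3}$ to $\mu^{-1/2}$. Section 7 discusses limitations.

## 2 RELATED WORK

We take from Elzayn and Fish [10] the combination of learning rates, group-specific data purchases and profit maximization. They compute equilibrium errors for several demand functions, in a model without prices. Chaintreau et al. [8] study the cost of balanced data production in an online data market. Gradwohl et al. [14] show that lenders with individually fair classifiers can produce an unfair market. Their concern is the allocation of offers under given classifiers, while ours is equilibrium pricing and data acquisition.

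The theory of statistical discrimination begins with Phelps [27] and Arrow [2]; see [11] for a survey. It obtains average gaps between identical groups from mechanisms such as self-fulfilling beliefs about workers' investments [2], selection of the best candidate under unequal signal quality [9], and search frictions [19]. In our model applicants make no investments and compare all offers, and signal quality is chosen by firms.

Our pricing stage is a first-price common-value auction, as in Broecker's model of bank competition [7]. It is well understood that private information earns rents in such auctions [23]. It is also understood that competition can induce socially excessive information gathering [3, 17], whose cost falls on the other side of the market [13]. Equilibrium information acquisition has been analyzed for specific or ordered signal structures [16, 21, 26], and information aggregation as the number of bidders grows [18, 28]. Grossman and Stiglitz [15] showed that costly information prevents perfectly accurate prices, and a recent preprint [29] proves quantitative floors on price error in a trading model. To our knowledge, matching bounds on markups that hold across all equilibria and general learning problems are new.

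Three of our tools have clear precedents. Lemma 5.4 uses the threshold deviations of Feldman et al. [12] and Bergemann et al. [5]. Here the threshold depends on a newly trained model, whose precision is chosen separately for each threshold. The proof of Theorem 5.7 combines the signal-imitation argument of [23] with a Gaussian estimate in the spirit of Nazarov [25]. Margin sharing is a form of the incentive contracts used in procurement [22].

## 3 CONSUMER BEHAVIOR AND LEARNING THEORY

As in [10], groups are disjoint and are served separately, so each has its own data source and its own copy of the game below. Section 5.3 drops this assumption. We describe one group, of size $\mu$, and add subscripts when comparing groups.

A state $\theta$ is drawn from a common prior. It determines a distribution of examples $(x,y)$, where $x$ is an applicant's features and $y$ is the cost of serving her, such as a claim or a default loss. Samples and applicants are independent draws from this distribution. Write $V=\mathbb E[y\mid x,\theta]$ for the expected cost of a random applicant. She accepts a price $p\in[0,1]$ with probability $D(p)$, so the margin from offering it is
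$$u(p,V)=(p-V)D(p).$$

**Definition 3.1 (The Pricing Game).** *Each of $n$ firms privately chooses a number $M_i$ of samples, pays $c$ for each, and observes them. The firms then simultaneously choose quotes $p_i(x)$. An applicant goes to a firm $W$ with the lowest quote $P=\min_i p_i(x)$, with ties broken by any fixed, possibly random, rule. Firm $i$ earns*
$$\mu\,\mathbb E\big[\mathbf 1\{W=i\}\,u(P,V)\big]-c\,\mathbb E M_i .$$

Let $\Delta=P-V$, $N=\sum_iM_i$ and $R=\mathbb E\,u(P,V)$. We call $\mathbb E\Delta$ the *markup*, $\mathbb E|\Delta|$ the *price error*, and $R$ the *margin*. We write $\Delta_+$ and $\Delta_-$ for the positive and negative parts of $\Delta$.

An *equilibrium* is any mixed Nash or correlated equilibrium, where a correlating device is independent of the state, the samples and the applicant. We use two consequences of equilibrium.

- **(E1)** The industry breaks even: $\mu R\ge c\,\mathbb EN$.
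- **(E2)** No firm gains by secretly buying further samples, possibly none, and revising its quotes in light of everything it then knows.

### 3.1 Data, Costs, and Learning Rates

Let $\varepsilon(M)=\gamma M^{-1/q}$, where $q>0$ and $\gamma\ge1$. A *learner* maps $M$ samples and the applicant's features to an estimate $\hat V$, possibly at random.

**Assumption 3.2.** *There is $\rho\in(0,1]$ such that, for every integer $M\ge\gamma^q$:*

*(a) some learner has $\Pr[\,|\hat V-V|>s\,\varepsilon(M)\,]\le 3e^{-s}$ for all $s\ge0$;*

*(b) every learner has $\mathbb E|\hat V-V|\ge\rho\,\varepsilon(M)$.*

Probabilities include the draw of the state. Part (a) is a high-probability learning guarantee. It implies
$$\mathbb E|\hat V-V|^m\le 3\,m!\,\varepsilon(M)^m\qquad(m=1,2,\dots).\tag{1}$$
Part (b) says that the rate cannot be improved. Appendix A verifies both parts for default prediction with $d$ risk classes, where $q=2$ and $\gamma=\sqrt{2d}$.

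Two scales will recur:
$$\Phi=\left(\frac{c\gamma^q}{\mu}\right)^{\frac1{q+1}},\qquad \Psi=\left(\frac{c\gamma^q}{\mu}\right)^{\frac1{q+2}}.$$
When the group is large, $\Psi^2\ll\Phi\ll\Psi$.

### 3.2 Demand and Prices

Throughout, every applicant can be served at a profit, and firms can refuse to serve.

**Assumption 3.3.** *The function $D:[0,1]\to[0,1]$ is nonincreasing, and $D(1)=0$. There are $\bar v$ and $h>0$ with $V\in[0,\bar v]$, $\bar v+h<1$ and $D(\bar v+h)\ge h$.*

Quoting $1$ is a refusal. Examples include *linear demand* $D(p)=1-p$ and inelastic demand up to a reservation price.

Quotes range either over $[0,1]$, in which case we set $\tau=0$, or over a grid $\{0,\tau,2\tau,\dots,1\}$. Our bounds hold for arbitrarily fine grids, so they are not produced by the grid. With a grid and finitely many features and labels, an equilibrium exists by Nash's theorem, since buying more than $\mu/c$ samples is dominated. We make no existence claim for continuous prices.

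Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$, $\rho$ and $h$. The same is true of the thresholds $\Phi_0$ and $\Psi_0$. None of these depends on $n$.

## 4 MONOPOLY

We begin with one firm and continuous prices. Call demand *smooth* if, for $v\in[0,\bar v]$, there is a unique price $p^*(v)$ maximizing $u(\cdot,v)$, both $p^*$ and $\pi(v)=u(p^*(v),v)$ are twice continuously differentiable, and $\pi''>0$. Linear demand is smooth, with $p^*(v)=(1+v)/2$.

**Theorem 4.1 (Monopoly Prices).** *Suppose that Assumption 3.2 holds, demand is smooth, and $\Psi\le1$. A profit-maximizing monopolist estimates $V$ with root-mean-square error $\asymp\Psi$, and*
$$|\mathbb EP-\mathbb E\,p^*(V)|\lesssim\Psi^2,$$
*where the constants may also depend on $D$ and $\bar v$. Under linear demand, $\mathbb EP=(1+\mathbb EV)/2$ exactly.*

So a monopolist produces error inequality, as in [10]. Under linear demand, however, groups with the same average cost receive the same average price, whatever their sizes.

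*Proof.* Since $u$ is affine in $V$, the firm quotes $p^*(\hat V)$, where $\hat V$ is its posterior mean. This gives the last claim. Let $S=\mathbb E(V-\hat V)^2$, and expand $\pi$ and $p^*$ around $\hat V$. The first-order terms have mean zero, so
$$\mathbb E\pi(V)-\mathbb E\pi(\hat V)\asymp S,\qquad |\mathbb Ep^*(V)-\mathbb EP|\lesssim S .$$
The firm therefore minimizes a quantity of order $S+cM/\mu$. By (1), the choice $M=\lceil(\gamma/\Psi)^q\rceil$ makes this $\lesssim\Psi^2$. At the optimum, then, $S\lesssim\Psi^2$ and $M\lesssim(\gamma/\Psi)^q$. The latter bound and Assumption 3.2(b) give $S\gtrsim\Psi^2$. □

## 5 COMPETITION

We first determine the markup under Assumption 3.2. We then weaken the tail condition, and finally let all groups share one model.

### 5.1 The Markup in Every Equilibrium

Our main result is the following.

**Theorem 5.1 (Competitive Markups).** *Suppose that Assumption 3.2 holds, $n>1+1/q$, and $\tau\le\Phi\le\Phi_0$. Then in every equilibrium*
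$$\Phi\;\lesssim\;\frac{c\,\mathbb EN}{\mu}\;\le\;R\;\le\;\mathbb E\Delta\;\le\;\mathbb E|\Delta|\;\lesssim\;\Phi .$$

Two firms suffice whenever $q>1$. Beyond the stated threshold, more firms change the markup by at most a constant factor.

**Corollary 5.2 (Price Inequality).** *Suppose that groups $A$ and $B$ satisfy the hypotheses of Theorem 5.1 with the same $q,\rho,h$. Then, whichever equilibria are played,*
$$\frac{\mathbb E\Delta_B}{\mathbb E\Delta_A}\asymp\left(\frac{\mu_A\,c_B\,\gamma_B^q}{\mu_B\,c_A\,\gamma_A^q}\right)^{\frac1{q+1}}.$$
*There is a constant $r_0=r_0(q,\rho,h)$ such that, if the groups differ only in size and $\mu_A\ge r_0\mu_B$, then $\mathbb EP_B-\mathbb EP_A\asymp\Phi_B$.*

The corollary is immediate from the theorem. Its ratio has the form that [10] found for a monopolist's *errors*, but here it governs competitors' *prices*. Competition lowers the price level for large groups, yet it opens a gap of order $\Phi_B$. Under monopoly the gap is $O(\Psi_B^2)$, and under linear demand it is zero.

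Theorem 5.1 follows from three lemmas. The first says that no identifiable set of quotes loses money.

**Lemma 5.3 (Withdrawal).** *Assume (E2). For every nonnegative integrable function $\psi$ of firm $i$'s information and quote,*
$$\mathbb E[\mathbf 1\{W=i\}\,u(P,V)\,\psi]\ge0 .$$
*Consequently $\mathbb E[\Delta\mid P]\ge0$, $\;0\le R\le\mathbb E\Delta$, and $\mathbb E|\Delta|\le2\,\mathbb E\Delta_+$.*

*Proof.* If $\psi\le1$, the displayed expectation is what firm $i$ loses per person by replacing its quote with $1$ with probability $\psi$. The general case follows by scaling and dominated convergence.

Take $\psi=\mathbf 1\{p_i\in I\}$ for an arbitrary Borel set $I$, and sum over $i$. This gives $D(P)\,\mathbb E[\Delta\mid P]\ge0$. Where $D(P)=0$ we have $P>\bar v$, so $\Delta>0$. Hence $\mathbb E[\Delta\mid P]\ge0$ almost surely. It follows that $0\le R=\mathbb E[D(P)\,\mathbb E[\Delta\mid P]]\le\mathbb E\Delta$, and so $\mathbb E\Delta_-\le\mathbb E\Delta_+$. □

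In particular, the markup equals $\mathbb E|P-\mathbb E[V\mid P]|$. It is thus also the miscalibration of the market price as a forecast of cost.

The second lemma bounds overpricing by the cost of detecting it. A single deviation would not be enough, because a firm that undercuts may give up margin on customers it already has. We therefore combine deviations at all scales.

**Lemma 5.4 (Undercutting).** *Assume (E2). Let $a>1/(n-1)$, $m\ge1$, and $t_0\in(0,1]$ with $\tau\le t_0$. Let $\kappa$ be continuous. Suppose that for each $t\in[t_0,1]$, each firm can secretly buy some number $M\ge0$ of samples and form an estimate $\hat V$ whose error $\delta=|\hat V-V|$ satisfies*
$$\frac{cM}{\mu}+t^{1-m}\,\mathbb E\delta^m\le\kappa(t).\tag{2}$$
*Then, for a constant $K$ depending only on $a$, $m$ and $h$,*
$$\mathbb E\Delta_+^{a+1}\le K\left(t_0^{a+1}+\int_{t_0}^1t^{a-1}\kappa(t)\,dt\right).$$

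*Proof.* If prices are continuous, fix an auxiliary grid with spacing at most $t_0$, and let $\tau$ denote its spacing in this proof. Define the best margin available below the market price:
$$Z=\max\big(\{0\}\cup\{u(p,V):p\text{ on the grid},\ p<P\}\big)\in[0,1].$$
We first note that
$$u(P,V)\le Z+\tau,\qquad \Delta_+\le h^{-2}(Z+\tau).\tag{3}$$
The first inequality is trivial if $\Delta\le\tau$. Otherwise it follows by using the grid price in $[P-\tau,P)$. For the second, let $z=\min(\Delta_+,h)$. If $z>\tau$, the grid price in $[V+z-\tau,V+z)$ shows that $Z\ge h(z-\tau)$. So always $z\le Z/h+\tau$, and $\Delta_+\le z/h$ because $\Delta_+\le1$.

Let $n_0\le n$ be the least integer with $n_0a>a+1$. Choose $\eta\in(0,\frac12]$, depending only on $a$, so small that
$$\frac{1-\eta}{(a+1)(1+\eta)^{a+1}}>\frac{1+\eta}{n_0\,a\,(1-\eta)^a}.\tag{4}$$
Put $t_1=2t_0/\eta$. If $t_1>1$ the lemma is trivial. Otherwise fix $t\in[t_1,1]$, and note that $\tau\le\eta(1-\eta)t$.

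*The deviation.* Firm $i$ obtains the estimate in (2). It finds the lowest grid price $\tilde p$ with $u(\tilde p,\hat V)\ge t$ and quotes $\min(p_i,\tilde p)$. If there is no such price, it keeps its quote. Let $G_i$ be the change in its margin on the applicant, and set
$$Y_i=(1+\eta)\,Z\,\mathbf 1\{Z\ge(1-\eta)t,\ W=i\},$$
where $W$ is the original winner. We claim that
$$G_i\ge(1-\eta)\,t\,\mathbf 1\{Z\ge(1+\eta)t\}-Y_i-\frac{3\delta}{\eta}\,\mathbf 1\{\delta>\eta t\}.\tag{5}$$
Since $|u(p,\hat V)-u(p,V)|\le\delta$ for all $p$, we have $u(\tilde p,V)\ge t-\delta$. There are three cases.

1. Suppose $\delta\le\eta t$ and $\tilde p<P$. The firm wins at $\tilde p$ and earns at least $(1-\eta)t$. Also $Z\ge(1-\eta)t$, so by (3) its original margin was at most $Y_i$.

2. Suppose $\delta\le\eta t$, and $\tilde p\ge P$ or $\tilde p$ does not exist. Then $Z<(1+\eta)t$, since otherwise some grid price below $P$ would qualify. If $p_i=P$, the quote is unchanged. If $p_i>P$, the original margin was zero and the new one is nonnegative. So $G_i\ge0$.

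3. Suppose $\delta>\eta t$. If the quote changes, the new margin is at least $-\delta$, and by (3) the original margin was at most $Y_i+t$. Whether or not it changes, $G_i\ge-\delta-t-Y_i$. This is at least $t-Y_i-3\delta/\eta$.

This proves (5).

*Averaging over firms.* By (E2), $\mathbb EG_i\le cM/\mu$. Also $\mathbb E[\delta\,\mathbf 1\{\delta>\eta t\}]\le(\eta t)^{1-m}\mathbb E\delta^m$. Only one firm is the original winner, so averaging (5) over $i$ gives
$$(1-\eta)\,t\,\Pr[Z\ge(1+\eta)t]\le\frac{1+\eta}{n_0}\,\mathbb E\big[Z\,\mathbf 1\{Z\ge(1-\eta)t\}\big]+3\eta^{-m}\kappa(t).$$

*Integrating over scales.* Multiply by $t^{a-1}$ and integrate over $[t_1,1]$. Since $Z\le1$, we obtain
$$\frac{1-\eta}{a+1}\left(\frac{\mathbb EZ^{a+1}}{(1+\eta)^{a+1}}-t_1^{a+1}\right)\le\frac{1+\eta}{n_0\,a\,(1-\eta)^a}\,\mathbb EZ^{a+1}+3\eta^{-m}\int_{t_0}^1t^{a-1}\kappa(t)\,dt .$$
By (4), the first term on the right can be absorbed into the left. This bounds $\mathbb EZ^{a+1}$, and the second inequality in (3) completes the proof. □

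The third lemma says that accurate prices require data, however the industry divides the work.

**Lemma 5.5 (Data Requirement).** *Suppose that Assumption 3.2 holds. Let $P$ be computed from the applicant's features, independent randomness, and a random number $N$ of samples, which may be drawn sequentially. If $\mathbb E|P-V|\le s$ with $0<s\le2^{-1-1/q}\rho$, then*
$$\mathbb EN\ge\frac{\rho^2}{24}\left(\frac{\rho\gamma}{2s}\right)^q.$$

*Proof.* Let $M=\lfloor(\rho\gamma/2s)^q\rfloor$. Then $M\ge\gamma^q$ and $s\le\rho\,\varepsilon(M)/2$. Consider a learner with $M$ samples that simulates the computation of $P$. It outputs $P$ if $N\le M$, and otherwise outputs the estimate of Assumption 3.2(a). By Assumption 3.2(b), the Cauchy–Schwarz inequality and (1),
$$\rho\,\varepsilon(M)\le s+\sqrt6\,\varepsilon(M)\sqrt{\Pr[N>M]}.$$
Thus $\Pr[N\ge M+1]\ge\rho^2/24$, which gives the claim. □

*Proof of Theorem 5.1.* Let $n_1\le n$ be the least integer exceeding $1+1/q$. Choose $a$, $b$ and an integer $m$, depending only on $q$, such that
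$$\frac1{n_1-1}<a<b<q,\qquad m\Big(1-\frac bq\Big)\ge b+1 .$$
For $t\in[\Phi,1]$, let $s=\Phi\,(t/\Phi)^{b/q}\le1$, and let a firm buy $M=\lceil(\gamma/s)^q\rceil$ samples. Then $\gamma^q\le M\le2(\gamma/s)^q$ and $\varepsilon(M)\le s$. Using $c\gamma^q/\mu=\Phi^{q+1}$ and (1),
$$\frac{cM}\mu\le2\Phi\Big(\frac\Phi t\Big)^b,\qquad t^{1-m}\,\mathbb E\delta^m\le3\,m!\,\Phi\Big(\frac\Phi t\Big)^{m(1-b/q)-1}.$$
So (2) holds with
$$\kappa(t)=(2+3\,m!)\,\Phi\,(\Phi/t)^b.\tag{6}$$
Since $b>a$, Lemma 5.4 with $t_0=\Phi$ gives
$$\mathbb E\Delta_+^{a+1}\lesssim\Phi^{a+1}.\tag{7}$$
By Jensen's inequality and Lemma 5.3,
$$R\le\mathbb E\Delta\le\mathbb E|\Delta|\le2\,\mathbb E\Delta_+\lesssim\Phi .$$
If $\Phi_0$ is small enough, Lemma 5.5 now gives $\mathbb EN\gtrsim(\gamma/\Phi)^q$, that is, $c\,\mathbb EN/\mu\gtrsim\Phi$. Finally, $c\,\mathbb EN/\mu\le R$ is (E1). □

The proof uses only (E1), (E2) and the fact that quotes are computed from $N$ samples. The theorem therefore also covers markets in which firms communicate or trade data before quoting, provided those conditions hold and $N$ counts all distinct samples.

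### 5.2 Rare Large Errors

In some problems, such as noise-free classification, errors are rare but large, and Assumption 3.2(a) fails. The lower bound on the markup survives up to a logarithmic factor.

**Proposition 5.6.** *Replace Assumption 3.2(a) by the requirement that some learner has $\mathbb E|\hat V-V|\le\varepsilon(M)$. Let $q>0$, $n\ge2$ and $\tau\le\Phi\le\Phi_0$. Then in every equilibrium, for each $\beta\in(0,1-1/n)$,*
$$\frac{\Phi}{\log^q(1/\Phi)}\lesssim\mathbb E\Delta\le K\Phi^\beta,$$
*where $K$ depends only on $\beta$ and $h$.*

The proof is in Appendix B.

### 5.3 A Shared Model

One might hope that the inequality would disappear if data were free, or if firms fitted a single model and ignored group membership. We now examine this in linear regression.

Let $V=\langle\theta,x\rangle$. Firm $i$ holds, at no cost, the labels $X_i\theta$ perturbed by standard Gaussian noise, which is independent across firms. The design matrices $X_i$ are fixed and public. They are *comparable*, meaning that $\frac12H\preceq X_i^\top X_i\preceq2H$ for some positive definite $H$. For an applicant with features $x\ne0$, define
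$$\sigma=\sigma(x)=\sqrt{x^\top H^{-1}x},\qquad w=H^{-1}x/\sigma^2 .$$
Up to a factor $\sqrt2$, $\sigma$ is the standard error of each firm's least-squares prediction for her.

Call the prior *diffuse* at $x$ if translating it by $sw$, for any $0\le s\le\sigma$, changes it by at most $1/8$ in total variation. Any prior with a density is diffuse at every $x$ once the least eigenvalue of $H$ is large enough.

With the data fixed, each applicant defines a separate quoting game. On a price grid this game has an equilibrium [24].

**Theorem 5.7 (Individual Markups).** *Suppose that $n\ge2$, the designs are comparable, the prior is diffuse at $x$, and $\tau\le\sigma(x)\le\sigma_0$. Then in every equilibrium of the quoting game for $x$,*
$$\frac{\sigma(x)}{(\log n)^{3/2}}\;\lesssim\;R\;\le\;\mathbb E\Delta\;\lesssim\;\sigma(x).$$
*The constants and $\sigma_0$ depend only on $h$.*

The proof is in Appendix C. The power $3/2$ agrees with the classical symmetric equilibrium for Gaussian signals and a flat prior [20]. The theorem shows that no equilibrium has a margin of smaller order.

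Theorem 5.7 makes no reference to groups, and it allows data on one part of the population to inform predictions for another. An applicant pays for being statistically unusual. For example, suppose that two groups occupy orthogonal blocks of features, are otherwise alike, and appear in the data in proportion $r:1$. For fixed $n$, the ratio of their markups has order $\sqrt r$.

## 6 REGULATION

We now assume linear demand and ask what a regulator can do for a group. An applicant facing price $p$ has expected surplus $(1-p)^2/2$. Compared with pricing at her true cost, she loses
$$\tfrac12(1-V)^2-\tfrac12(1-P)^2=u(P,V)+\tfrac12\Delta^2 .$$

**Definition 6.1 (Group Loss).** *A pricing scheme draws $N$ samples, offers each applicant a price $P\in[0,1]$ computed from them and her features, and pays every member of the group a lump-sum rebate with mean $T$. Its loss per person is*
$$\mathcal L=R-T+\tfrac12\,\mathbb E\Delta^2 .$$
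*The scheme is self-financing if $R-T\ge c\,\mathbb EN/\mu$.*

The unregulated market has $T=0$. Since $\Delta^2\le|\Delta|$, Theorem 5.1 gives it loss $\mathcal L\asymp\Phi$.

### 6.1 Error Guarantees

The regulations in [10] bound a group's error, either absolutely or relative to another group's. Here we allow any rule that requires firms to hold data, gives them data, or lets them pool it. We assume only that firms keep their margins and remain able to buy more data secretly and revise their quotes, so that (E2) holds.

**Theorem 6.2 (Cost of Error Guarantees).** *Suppose that Assumption 3.2 holds, $n>1+1/q$, and $\tau\le\Phi\le\Phi_0$. Every pricing scheme that satisfies (E2) has $c\,\mathbb EN/\mu\gtrsim\Phi$. If it also has price error at most $\chi$, where $0<\chi\le\Phi$, then*
$$c\,\mathbb EN/\mu\gtrsim\Phi\,(\Phi/\chi)^q .$$
*If the scheme is self-financing, the same lower bounds apply to $\mathcal L$.*

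*Proof.* The proof of Theorem 5.1 obtains the first bound without using (E1). The second bound is Lemma 5.5 with $s=\chi$. A self-financing scheme has $\mathcal L\ge c\,\mathbb EN/\mu$. □

Suppose, for instance, that a minority's price error must be brought down to the unregulated level of an otherwise identical majority $r$ times its size. This costs at least a constant times $r^{q/(q+1)}\Phi_B$ per minority member. For large $r$, that is far more than the group's entire unregulated loss.

### 6.2 Margin Sharing

Under monopoly, a pricing error costs the firm only a second-order amount. Under competition it is worth a first-order amount to any rival who finds it. This suggests weakening the reward for finding errors.

**Definition 6.3 (Margin Sharing).** *Each firm keeps a fraction $\lambda$ of its gains and losses on the group, and pays for its own data. The remainder is divided equally among all members of the group.*

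**Theorem 6.4 (Optimal Regulation).** *Suppose that Assumption 3.2 holds, demand is linear, $q>1$, $n\ge2$, and $\tau\le\Psi\le\Psi_0$.*

1. *Every self-financing pricing scheme has $\mathcal L\gtrsim\Psi^2$.*
2. *Under margin sharing with $\lambda=\Psi$, every equilibrium is self-financing, has price error $\asymp\Psi$, and has $\mathcal L\lesssim n\Psi^2$.*

For fixed $n$, the rule is therefore optimal up to a constant factor, and it needs no subsidy from other groups. It multiplies the group's loss by a factor of order $\Psi^2/\Phi=\Phi^{q/(q+2)}$, which tends to zero in large markets. It also *raises* the price error, from order $\Phi$ to order $\Psi$. A regulator who monitored only errors would rank the two markets in the wrong order.

The proof needs a second-moment bound on underpricing, which we prove in Appendix D.

**Lemma 6.5.** *Under the hypotheses of Theorem 5.1, if $q>1$, then every equilibrium has $\mathbb E\Delta^2\lesssim n\Phi^2$.*

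*Proof of Theorem 6.4.* A self-financing scheme has $\mathcal L\ge c\,\mathbb EN/\mu+\frac12\mathbb E\Delta^2$. If $\mathbb E\Delta^2\ge\Psi^2$, the first claim follows. Otherwise $\mathbb E|\Delta|\le\Psi$, and Lemma 5.5 gives $c\,\mathbb EN/\mu\gtrsim\Psi^{q+2}/\Psi^q=\Psi^2$.

Under margin sharing, firms play the game of Definition 3.1 with $\mu$ replaced by $\lambda\mu$. The scale $\Phi$ is replaced by
$$\Phi_\lambda=(\Psi^{q+2}/\lambda)^{1/(q+1)},$$
which equals $\Psi$ when $\lambda=\Psi$. Theorem 5.1 and Lemma 6.5 give $R\asymp\mathbb E|\Delta|\asymp\Psi$ and $\mathbb E\Delta^2\lesssim n\Psi^2$. Since $R-T=\lambda R$, condition (E1) for this game says that the scheme is self-financing. Finally, $\mathcal L=\lambda R+\frac12\mathbb E\Delta^2\lesssim n\Psi^2$. □

The regulator can check its choice of $\lambda$ without knowing $c$ or $\gamma$. Whenever Theorem 5.1 applies to the regulated game, $R\asymp\Phi_\lambda$. Hence $\lambda\asymp\Psi$ exactly when $\lambda$ has the same order as the observed margin $R$.

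## 7 DISCUSSION

When firms use private models to price risk, error inequality has a monetary counterpart. Under our assumptions, a sufficiently smaller group pays more than a statistically identical larger one in every competitive equilibrium, with no prejudice or risk aversion on the part of firms. In large markets, only a vanishing fraction of its loss is needed to pay for efficient risk assessment. The remedy also differs from the one for markets with aligned incentives: it acts on the reward for information, and it accepts larger errors.

The results have limits. They determine orders of magnitude in large markets, and our constants do not establish a gap for modest differences in size. Applicants compare all quotes, have no private information about their costs, and can all be served at a profit. We treat purchased data when groups are served separately, and a shared model when data is fixed, but not the two together. We do not know whether the condition $n>1+1/q$, the gap between the bounds in Proposition 5.6, or the factor $n$ in Theorem 6.4 can be removed.

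## A A LEARNING PROBLEM

Let $x$ be uniform on $d$ risk classes. The default probabilities of the classes are independent and uniform on $[\frac14,\frac12]$, and $y\in\{0,1\}$ records default. We check Assumption 3.2 with $q=2$, $\gamma=\sqrt{2d}$ and an absolute constant $\rho$. Let $J\sim\mathrm{Bin}(M,1/d)$ be the number of samples in the applicant's class.

For (a), use the mean of their labels, or $0$ if $J=0$. For $z\le1$, Hoeffding's inequality gives
$$\Pr[|\hat V-V|>z]\le2\,\mathbb Ee^{-2Jz^2}\le2\exp\!\Big(-\frac Md\big(1-e^{-2z^2}\big)\Big)\le2e^{-Mz^2/(2d)}.$$
For $z>1$ the probability is zero. Set $z=s\,\varepsilon(M)$ and use $\min(1,2e^{-s^2})\le3e^{-s}$.

For (b), given $J$, the number of defaults in the applicant's class is sufficient for $V$, and the prior density is $4$. So any learner has
$$\Pr[|\hat V-V|\le z\mid J]\le8z\sum_{j=0}^J\max_v\binom Jjv^j(1-v)^{J-j}=O\big(z\sqrt{J+1}\big),$$
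by Stirling's formula. For $M\ge2d$, Jensen's inequality bounds the unconditional probability by $O(z\sqrt{M/d})$. Taking $z$ to be a small constant multiple of $\varepsilon(M)$ makes this at most $1/2$, which proves (b).

## B OMITTED PROOF FROM SECTION 5.2

*Proof of Proposition 5.6.* Buying $M=\lceil(\gamma/\Phi)^q\rceil$ samples costs at most $2\Phi$ per person and gives $\mathbb E\delta\le\Phi$. For the upper bound, apply Lemma 5.4 with $m=1$, $\kappa=3\Phi$, $t_0=\Phi$ and $a=1/\beta-1$, and then apply Jensen's inequality.

For the lower bound we may assume $R\le\Phi$, since $\mathbb E\Delta\ge R$. By Lemma 5.3, each firm's expected margin lies in $[0,R]$. Define $Z$ and $\tilde p$ as in the proof of Lemma 5.4, now for any $t>0$. Let one firm buy these $M$ samples and replace its quote by $\tilde p$, or by $1$ if $\tilde p$ does not exist.

If $\delta\le t/2$, its new margin is nonnegative, and is at least $t/2$ when $Z\ge3t/2$. If $\delta>t/2$, its new margin is at least $-\delta\ge t/2-2\delta$. So (E2) gives
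$$\tfrac t2\Pr[Z\ge3t/2]-2\Phi\le R+2\Phi .$$
Hence $\Pr[Z\ge z]\le15\Phi/z$ for all $z>0$. Integrating over $[0,1]$ and using (3) and Lemma 5.3, we get $\mathbb E|\Delta|\lesssim\Phi\log(1/\Phi)$.

In the game of Definition 3.1, $N$ is independent of the state, the sample values and the applicant. Conditioning on $N$ and applying Assumption 3.2(b) and Jensen's inequality gives
$$\mathbb E|\Delta|\ge\rho\,\mathbb E\,\varepsilon(N+\lceil\gamma^q\rceil)\ge\rho\,\varepsilon(\mathbb EN+2\gamma^q).$$
For small $\Phi_0$, it follows that $\mathbb EN\gtrsim\big(\gamma/(\Phi\log(1/\Phi))\big)^q$. By (E1), $\mathbb E\Delta\ge R\gtrsim\Phi/\log^q(1/\Phi)$. □

## C OMITTED PROOF FROM SECTION 5.3

*Proof of Theorem 5.7.* Let $y_i$ be firm $i$'s vector of labels, and let $k_i=X_i(X_i^\top X_i)^{-1}x$. Its least-squares prediction is
$$\hat V_i=\langle k_i,y_i\rangle=V+\sigma_i\xi_i,$$
where the $\xi_i$ are independent standard Gaussians and $\sigma_i=\|k_i\|\in[\sigma/\sqrt2,\sqrt2\sigma]$.

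*Upper bound.* Apply Lemma 5.4 with $M=0$, $a=2$, $m=4$, $t_0=\sigma$ and $\kappa(t)=12\sigma^4/t^3$. This gives $\mathbb E\Delta_+^3\lesssim\sigma^3$, and hence $\mathbb E\Delta_+\lesssim\sigma$. Lemma 5.3 gives $R\le\mathbb E\Delta$.

For the lower bound, put $L=\sqrt{2\ln(16n)}$ and $s=\sigma/(4L)$. A standard Gaussian exceeds $L$ with probability at most $1/(16n)$.

*Step 1: the market price cannot be too accurate.* Condition on all of the firms' randomization, including any correlating device. Each quote is then a function of that firm's labels.

Fix $\theta$ and let $\theta'=\theta+sw$. Since $\langle w,x\rangle=1$, this raises $V$ by $s$. Since $w^\top Hw=\sigma^{-2}$, it moves the mean of $y_i$ by a distance $\zeta\le\sqrt2/(4L)$. Under $\theta$, the log-likelihood ratio of $\theta$ to $\theta'$ for $y_i$ is $\zeta\xi+\zeta^2/2$, with $\xi$ standard Gaussian. This is less than $\ln2$ when $\xi\le L$. So every event $E_i$ determined by $y_i$ satisfies
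$$\Pr\nolimits_\theta[E_i]\le2\Pr\nolimits_{\theta'}[E_i]+\frac1{16n}.$$

For independent events, raising one probability by some amount raises the probability of the union by at most that amount. Also, doubling all the probabilities, capped at $1$, at most doubles the probability of the union. To see this, retain each of the doubled events with an independent fair coin. Therefore
$$\Pr\nolimits_\theta\Big[\bigcup_iE_i\Big]\le2\Pr\nolimits_{\theta'}\Big[\bigcup_iE_i\Big]+\frac1{16}.$$
Take $E_i=\{p_i\le\langle\theta,x\rangle+s/2\}$. The union is $\{\Delta\le s/2\}$ under $\theta$, and is $\{\Delta\le-s/2\}$ under $\theta'$. Averaging over the randomization and the diffuse prior gives
$$\Pr[\Delta\le s/2]\le2\Big(\Pr[\Delta\le-s/2]+\frac18\Big)+\frac1{16}.$$
It follows that $\Pr[|\Delta|\ge s/2]\ge11/32>1/3$.

*Step 2: inaccuracy creates rent.* Let $R_i$ be firm $i$'s expected margin. The firm could apply its strategy to the labels $y_i+k_i/(L\sigma_i)$ instead of $y_i$. This shifts $\xi_i$ by $1/L$ and leaves the rest of the noise unchanged. By the Gaussian change of measure and (E2),
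$$\mathbb E\big[\mathbf 1\{W=i\}\,u(P,V)\,e^{\xi_i/L}\big]\le e^{1/(2L^2)}R_i .$$
Now apply Lemma 5.3 with $\psi=\exp\big((\hat V_i-p_i)/(L\sigma_i)\big)$. On $\{W=i\}$ we have $\psi=e^{\xi_i/L}e^{-\Delta/(L\sigma_i)}$. Subtracting the resulting inequality gives
$$e^{1/(2L^2)}R_i\ge\mathbb E\Big[\mathbf 1\{W=i\}\,D(P)\,e^{\xi_i/L}\,\Delta\big(1-e^{-\Delta/(L\sigma_i)}\big)\Big].\tag{8}$$
The integrand in (8) is nonnegative for both signs of $\Delta$.

Consider the event that $|\Delta|\ge s/2$, $\Delta\le h$ and $\min_j\xi_j\ge-L$. By Step 1 and the upper bound, it has probability at least $\frac13-\frac1{16}-O(\sigma/h)$. This is at least $\frac14$ if $\sigma_0$ is small. On this event, $D(P)\ge h$, $e^{\xi_i/L}\ge1/e$, and
$$\Delta\big(1-e^{-\Delta/(L\sigma_i)}\big)\ge\frac s2\big(1-e^{-s/(2L\sigma_i)}\big)\ge\frac{s^2}{8L\sigma_i}\gtrsim\frac{\sigma}{L^3}.$$
Summing (8) over $i$ gives $R\gtrsim\sigma/L^3\asymp\sigma/(\log n)^{3/2}$. □

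## D OMITTED PROOF FROM SECTION 6.2

*Proof of Lemma 6.5.* Since $q>1$, the proof of Theorem 5.1 has $n_1=2$ and $1<a<b$. So (7) gives $\mathbb E\Delta_+^2\lesssim\Phi^2$.

For underpricing, fix $t\in[\Phi,1]$, and take the purchase $M$ and the estimate $\hat V$ that give (6). Any firm could buy these samples and withdraw its quote whenever $p_i<\hat V-t$. The fresh samples have the same joint law with the original outcome whichever firm buys them. Summing (E2) over firms therefore gives
$$\mathbb E\big[-u(P,V)\,\mathbf 1\{P<\hat V-t\}\big]\le n\,cM/\mu .$$
We claim that the integrand is at least
$$2ht\,\mathbf 1\{\Delta<-2t\}-3\delta\,\mathbf 1\{\delta>t\}.$$
If $\delta\le t$, then $P<\hat V-t$ implies $P<V$, so the integrand is nonnegative. If also $\Delta<-2t$, then $P<\hat V-t$ and $D(P)\ge h$, so it is at least $2ht$. If $\delta>t$, the integrand is at least $-\delta\ge2ht-3\delta$. This proves the claim.

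Since $\mathbb E[\delta\,\mathbf 1\{\delta>t\}]\le t^{1-m}\mathbb E\delta^m$, we obtain $2ht\Pr[\Delta<-2t]\le(n+3)\kappa(t)$. Hence
$$\mathbb E\Delta_-^2=8\int_0^1t\,\Pr[\Delta<-2t]\,dt\le4\Phi^2+\frac{4(n+3)}h\int_\Phi^1\kappa(t)\,dt\lesssim n\Phi^2,$$
where the last step uses (6) and $b>1$. □
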